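# Minimal Kernels for Multivariate Theil-Sen Estimation: a Cyclic Kernel of Order $p+1$, the Sharp Bound $2p$ under Regression Equivariance, and Two Uniqueness Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider linear regression with $p\ge2$ random regressors having a joint density, and i.i.d. errors independent of them. The Theil-Sen estimator of Zhou and Serfling is the spatial median of the evaluations of a kernel of order $2p$, and it is Fisher consistent whatever the error law. We ask how small the order of such a kernel can be. The answer is $p+1$. We construct a cyclic kernel of that order whose law is centrally symmetric about the slope vector for every error law, and we show that no kernel of lower order is consistent for all design and error densities. The cyclic kernel is not regression equivariant, and among regression equivariant kernels the least order is exactly $2p$. Both lower bounds allow nonlinear Borel kernels and any convex, Lipschitz, coercive loss. Both minimal kernels are unique up to a design-dependent weighting of the labelings. For the paired kernel this holds among consistent kernels that are regression, scale and affine equivariant. For the cyclic kernel it holds among centrally symmetric kernels that are scale equivariant and intercept invariant.

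*AMS Subject Classification:* Primary 62J05, 62G05. Secondary 62G35.

*Key words and phrases:* spatial U-quantiles; Theil-Sen estimator; Fisher consistency; kernel order; equivariance; unlabeled sensing.

## 1 Introduction and preliminaries

The median of pairwise slopes (Theil, 1950, and Sen, 1968) needs no symmetry assumption on the errors, because the difference of two i.i.d. errors is automatically symmetric. With $p$ regressors, one may likewise take a multivariate median of fits to small subsamples (Oja and Niinimaa, 1984, and Dang, Peng, Wang, and Zhang, 2008). But the exact fit to $p+1$ observations involves overlapping differences, and the automatic symmetry is lost.

Zhou and Serfling (2008, Example B) recover it within their theory of *spatial U-quantiles*. Their kernel is the exact fit to the differences in $p$ *disjoint* pairs, so it has order $2p$. The order matters. A kernel of order $m$ requires about $n^m$ evaluations, and counting the uncontaminated evaluations guarantees a breakdown point of $1-2^{-1/m}$.

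In the present paper we ask: *are $2p$ observations needed, and is pairing the only way to use them?* This is an analogue for U-medians of the degree of an unbiasedly estimable parameter (Halmos, 1946), and it does not seem to have been considered. We show that $p+1$ observations suffice and are necessary. Under regression equivariance, however, $2p$ are necessary, and under full equivariance the kernel of Zhou and Serfling is essentially the only one of that order.

The closest work we know concerns tests. Lei and Bickel (2021) obtain exact tests from cyclically shifted linear statistics in which the nuisance terms are made equal rather than removed, and our cyclic kernel exploits a similar cancellation. Wen, Wang, and Wang (2022) construct valid tests when the number of covariates is less than $n/2$. These are sufficient conditions for testing, and they do not bound the order of a kernel. For *mean* unbiasedness over a large family of error laws, Portnoy (2022) shows that estimators must be linear. Our uniqueness theorem is a rigidity statement of this kind for medians.

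We next fix terminology and state the main results (Theorems 1.1–1.3). Section 2 gives applications, including the limit law of the new estimator. The proofs are in Section 3. The uniqueness proofs use a result on the spectra of functions with vanishing symmetrization (Theorem A.1), developed in the Appendix.

### 1.1 Kernels, losses, and Fisher consistency

Throughout, $p\ge2$ and

$$Y_i=\alpha+Z_i'\beta+\varepsilon_i,\tag{1}$$

where the $Z_i$ are i.i.d. with law $G$ on $\mathbb R^p$, and the $\varepsilon_i$ are i.i.d. with law $F$ and independent of the $Z_i$. Let $\mathcal M$ be the class of all such models in which $G$ and $F$ have Lebesgue densities.

For $m$ observations, write $Z$ for the $m\times p$ design matrix, $Y$ and $\varepsilon$ for the response and error vectors, and $\mathbf 1$ for the vector of ones. Permutations of $m$ letters are identified with their matrices. The spatial sign is $S(x)=x/\|x\|$, with $S(0)=0$.

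A *kernel of order $m$* is a Borel map $h:\mathbb R^{m\times p}\times\mathbb R^m\to\mathbb R^p$. A *loss* is a convex Lipschitz function $\rho$ on $\mathbb R^p$ with $\rho(x)\to\infty$ as $\|x\|\to\infty$. The associated estimator minimizes in $\theta$ the average of $\rho(h-\theta)$ over the $n_{(m)}=n(n-1)\cdots(n-m+1)$ ordered $m$-tuples from a sample of size $n$. The loss $\|x\|$ gives the spatial U-median. The losses $\|x\|+\langle u,x\rangle$, $\|u\|<1$, give the other spatial U-quantiles. Coordinatewise medians and Huber estimators are also included.

We call $h$ *$\rho$-consistent at a model* if $\beta$ minimizes

$$\theta\mapsto E\{\rho(h(Z,Y)-\theta)-\rho(h(Z,Y))\},\tag{2}$$

and *$\rho$-consistent* if this holds throughout $\mathcal M$. By convexity and the strong law for U-statistics, the sample version of (2) converges to (2) locally uniformly. Hence the estimator cannot converge to $\beta$ at a model where $\rho$-consistency fails.

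We call $h$ *centrally symmetric* if $h(Z,Y)-\beta\overset d=\beta-h(Z,Y)$ throughout $\mathcal M$. This implies $\rho$-consistency for every even loss.

A kernel is

- *regression equivariant* if $h(Z,y+Zb+c\mathbf 1)=h(Z,y)+b$ for all $b,c$, and *intercept invariant* if this holds with $b=0$;
- *scale equivariant* if $h(Z,ty)=t\,h(Z,y)$ for $t>0$;
- *affine equivariant* if $h(ZM,y)=M^{-1}h(Z,y)$ for nonsingular $M$.

These identities are required only for $Z$ in a set of full measure that is closed under row permutations and under $Z\mapsto ZM$.

### 1.2 Minimal kernels for the slope vector

#### 1.2.1 Half-difference kernels and the order $p+1$

Let $\tau$ be a permutation with at most $m-p$ cycles, counting fixed points. Then $B_\tau=\frac12(I-\tau)Z$ has centered columns, and it has rank $p$ for almost every $Z$. Define the *half-difference kernel*

$$h_\tau(Z,y)=A_\tau y,\qquad A_\tau=(B_\tau'B_\tau)^{-1}B_\tau',\tag{3}$$

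with $A_\tau=0$ when the rank is deficient. Note that the regressors are differenced but the responses are not.

If $m=2p$ and $\tau$ is a *pairing*, that is, a product of $p$ disjoint transpositions, then (3) is the kernel of Zhou and Serfling. If $m=p+1$ and $\tau$ is a single cycle, we obtain the *cyclic kernel*. In the natural labeling, it is the solution $b$ of

$$y_i-\bar y=\tfrac12(z_i-z_{i+1})'b,\qquad i=1,\dots,p+1,\quad z_{p+2}=z_1.\tag{4}$$

With one regressor, both would reduce to the pairwise slope.

**Theorem 1.1** (i) *If $G$ has a density and $F$ is arbitrary, then the law of each $h_\tau(Z,Y)$ is centrally symmetric about $\beta$. In particular, the cyclic kernel, of order $p+1$, is $\rho$-consistent for every even loss.*

(ii) *No kernel of order $m\le p$ is $\rho$-consistent, for any loss $\rho$.*

#### 1.2.2 Equivariance and the order $2p$

The error of the cyclic kernel has a law that depends on $\beta$. This is unavoidable. Call $h$ *stable* if, for standard normal $G$ and $F$, the laws of $h(Z,Y)-\beta$ form a tight family as $(\alpha,\beta)$ ranges over $\mathbb R^{p+1}$. Every regression equivariant kernel is stable.

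**Theorem 1.2** *Let $h$ be a stable kernel of order $m<2p$, and let $\rho$ be a loss. Then there is a $\beta$ with the following property. For each $\alpha$, the pairs $(G,F)$ at which $h$ is not $\rho$-consistent form an open dense subset, in total variation, of the pairs having densities. If $h$ is regression equivariant, this holds for every $\beta$.*

The paired kernel is regression equivariant, so for even losses the bound $2p$ is attained.

#### 1.2.3 Uniqueness at the two minimal orders

The estimator depends on $h$ only through the measure

$$\Lambda_{Z,y}=\frac1{m!}\sum_\sigma\delta_{h(\sigma Z,\sigma y)},$$

which records the evaluations under all relabelings. We therefore state uniqueness as a representation

$$\Lambda_{Z,y}=\sum_\tau w_\tau(Z)\,\delta_{h_\tau(Z,y)}\quad\text{for almost every }(Z,y),\tag{5}$$

where the weights are nonnegative, sum to one, and depend on the design alone.

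**Theorem 1.3** (i) *Let $h$ have order $2p$ and be regression, scale and affine equivariant. Then the following are equivalent: $h$ is $\rho$-consistent for some loss; $h$ is centrally symmetric; (5) holds with $\tau$ ranging over the pairings.*

(ii) *Let $h$ have order $p+1$ and be scale equivariant and intercept invariant. Then $h$ is centrally symmetric if and only if (5) holds with $\tau$ ranging over the $(p+1)$-cycles and $w_\tau=w_{\tau^{-1}}$.*

Neither linearity nor continuity of $h$ is assumed.

## 2 Examples and applications

**Example A** *A cyclic Theil-Sen estimator.* Let $\hat\beta$ be a spatial median of the evaluations of (4). Let $\tilde\beta$ be $\hat\beta$ plus the same estimator computed from the data $(Z_i,\,Y_i-Z_i'\hat\beta)$. The second pass removes the dependence on $\beta$ from the limit law. This does not conflict with Theorem 1.2, since $\tilde\beta$ is not based on a fixed kernel.

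With $A$ the matrix of the cyclic kernel, put $x_\gamma=(AZ-I)\gamma+A\varepsilon$. This is the kernel error when the slope is $\gamma$. Define

$$J_\gamma=E\,\frac{I-S(x_\gamma)S(x_\gamma)'}{\|x_\gamma\|},\qquad 
V_\gamma=(p+1)^2J_\gamma^{-1}\,\mathrm{Cov}\big(E[S(x_\gamma)\mid Z_1,\varepsilon_1]\big)\,J_\gamma^{-1}.$$

**Proposition 2.1** *Let $G$ have a density and a finite first moment, and let $F$ have a bounded density. Then*

$$n^{1/2}(\hat\beta-\beta)\overset d\to N(0,V_\beta),\qquad n^{1/2}(\tilde\beta-\beta)\overset d\to N(0,V_0).$$

PROOF. Let $\gamma_n\to\gamma$ in probability, where $\gamma_n$ may depend on the data, and let $\theta_n$ be a spatial median of the evaluations of $x_{\gamma_n}$. It suffices to show that $n^{1/2}\theta_n\overset d\to N(0,V_\gamma)$. The two claims follow on taking first $\gamma_n=\beta$ and then $\gamma_n=\beta-\hat\beta$.

Put $v=B_\tau x_\gamma$ and $\xi=(v_1-v_3,\,v_2-v_3)$. Since $B_\tau A$ is the centering projection, $\xi$ equals $(\varepsilon_1-\varepsilon_3,\,\varepsilon_2-\varepsilon_3)$ plus a function of $(Z,\gamma)$. Its conditional density given $Z$ is therefore uniformly bounded, and so is $E[\|\xi\|^{-3/2}\mid Z]$. Also $\|x_\gamma\|^{-1}\le2\|Z\|/\|\xi\|$. Hence the family $\{\|x_\gamma\|^{-1}:\gamma\in\mathbb R^p\}$ is uniformly integrable. In particular $J_\gamma$ is finite, and it is positive definite because $x_\gamma$ has a density.

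Let $\Psi(\gamma,\theta)=ES(x_\gamma-\theta)$, with U-statistic version $\Psi_n$. Theorem 1.1 gives $\Psi(\cdot,0)=0$. By the bound $\|S(x-\theta)-S(x)\|\le2\|\theta\|/\|x\|$ and uniform integrability,

$$\Psi(\gamma^*,\theta)=-J_\gamma\theta+o(\|\theta\|)\quad\text{as }(\gamma^*,\theta)\to(\gamma,0).$$

The symmetrized coordinates of $S(x_\gamma-\theta)$ are bounded and semialgebraic jointly in the data and the parameters. They thus form VC-subgraph classes (Stengle and Yukich, 1989). For such classes the U-process $n^{1/2}(\Psi_n-\Psi)$ is asymptotically equicontinuous in the $L^2$ metric (Arcones and Giné, 1993). The kernel is $L^2$-continuous at $(\gamma,0)$, so uniformly for bounded $s$,

$$n^{1/2}\Psi_n(\gamma_n,n^{-1/2}s)=n^{1/2}\Psi_n(\gamma,0)-J_\gamma s+o_P(1).$$

Now $-\Psi_n(\gamma_n,\cdot)$ is a subgradient of the convex sample criterion. With probability tending to one, it points strictly outward as $s$ ranges over a sphere of any fixed radius about $s_n=J_\gamma^{-1}n^{1/2}\Psi_n(\gamma,0)$. Thus $n^{1/2}\theta_n=s_n+o_P(1)$. The central limit theorem for U-statistics finishes the proof, since by cyclic invariance all $p+1$ arguments have the same first order projection. ■

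**Example B** *Medians of subsample fits.* Apply any regression equivariant slope estimator to all subsamples of a fixed size $m$, where $p+1\le m<2p$, and take the spatial or coordinatewise median of the slopes. By Theorem 1.2, the result is inconsistent on an open dense set of models. This includes the exact fit to $p+1$ observations. Least squares fits are centrally symmetric when either $F$ or $G$ is symmetric about a point, so for them the failure requires skewness in both laws. The theorem shows that no equivariant modification of the fit, however nonlinear, repairs it. ■

**Example C** *Choosing the pairing.* Among the pairings of $2p$ observations, one may keep only the one that maximizes $\det(B_\tau'B_\tau)$. This rule uses the design alone, so central symmetry is retained. Theorem 1.3(i) gives a converse. A fully equivariant, $\rho$-consistent kernel of order $2p$ that is invariant under relabeling must equal $h_{\tau(Z)}$ almost everywhere. The responses can play no part in choosing the pairing. ■

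**Remark A** *Computation and breakdown.* The cyclic kernel has $n_{(p+1)}/(p+1)$ distinct evaluations, against $n_{(2p)}/(2^pp!)$ for the paired kernel. For $n=50$ and $p=3$, these are about $1.4\times10^6$ and $2.4\times10^8$.

If $k$ observations are replaced and $(n-k)_{(m)}>n_{(m)}/2$, then a majority of the evaluations is unchanged, and their spatial median stays bounded (Lopuhaä and Rousseeuw, 1991). Applying this to each pass, we see that $\hat\beta$ and $\tilde\beta$ have asymptotic breakdown point at least $1-2^{-1/(p+1)}$. Zhou and Serfling quote this value for their estimator, although at order $2p$ the counting argument guarantees only $1-2^{-1/(2p)}$. ■

**Remark B** *Other medians, and scope.* By Theorem 1.1(i), the cyclic kernel is Fisher consistent with any uniquely defined median that is equivariant under point reflections. Our lower bounds cover only estimators defined by a loss, and so leave open the halfspace and Oja medians. We have not quantified the bias in Theorem 1.2 or compared the efficiencies of the two minimal kernels. ■

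## 3 Proofs of Theorems 1.1–1.3

Rescale $\rho$ to have Lipschitz constant 1, and let $\psi$ be a Borel selection of its subgradients. By convexity and coercivity, there are $\kappa\in(0,1]$ and $r_0$ such that

$$\|\psi\|\le1,\qquad\langle\psi(x+v)-\psi(x),v\rangle\ge0,\qquad\langle\psi(x),S(x)\rangle\ge\kappa\ \text{ for }\|x\|\ge r_0.\tag{6}$$

The set $N$ on which $\rho$ is not differentiable is null. Call $\beta$ *regular* if $\{(Z,y):h(Z,y)-\beta\in N\}$ is null. By Fubini's theorem, almost every $\beta$ is regular.

If $h$ is regression equivariant, these sets are carried into one another by the maps $(Z,y)\mapsto(Z,y+Zb)$, so every $\beta$ is regular. The same argument with an arbitrary null set in place of $N$ shows that $h(Z,Y)$ then has a density in each model of $\mathcal M$.

At a model of $\mathcal M$ with regular $\beta$, dominated convergence shows that $\rho$-consistency is equivalent to

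$$E\psi(h(Z,Y)-\beta)=0.\tag{7}$$

Our first lemma is the classical completeness of order statistics (Halmos, 1946, and Fraser, 1954), applied to two samples.

**Lemma 3.1** *Let $f$ be bounded and Borel, with $Ef(Z,\varepsilon)=0$ for all $G,F$ having densities. Then $\sum_{\sigma,\pi}f(\sigma Z,\sigma\pi e)=0$ for almost every $(Z,e)$.*

PROOF. Take $G=\sum_{i=1}^m u_iN(\mu_i,I)$ and $F=\sum_{i=1}^m v_iN(\nu_i,1)$. The expectation is a polynomial that is homogeneous in $u$ and in $v$, so it vanishes identically. Its coefficient of $u_1\cdots u_mv_1\cdots v_m$ is the convolution of the stated sum with the standard normal density, evaluated at $(\mu,\nu)$. Completeness of the normal location family gives the claim. ■

For $m<2p$, the next lemma is a version, inside $\mathbf 1^\perp$, of the unlabeled sensing theorem of Unnikrishnan, Haghighatshoar, and Vetterli (2018). For algebraic treatments of that theorem, see Dokmanić (2019) and Tsakiris and Peng (2019). We include a proof, which also covers the boundary case.

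**Lemma 3.2** *For $X\in\mathbb R^{m\times(p-1)}$ put*

$$L=\{\omega:\mathbf 1'\omega=0,\ X'\omega=0\},\qquad L_\pi=\{\omega\in L:\pi\omega\in L\}.$$

*The following holds for almost every $X$ and every $\pi$. If $m<2p$, then $\pi$ fixes $L_\pi$ pointwise. If $m=2p$, then either $\pi$ fixes $L_\pi$ pointwise or $L_\pi$ is a line.*

PROOF. Consider the semialgebraic set of pairs $(\omega,X)$ with $\omega\in L_\pi$, $\|\omega\|=1$ and $\pi\omega\ne\omega$.

Where $\pi\omega\ne-\omega$, the vectors $\omega$ and $\pi\omega$ are linearly independent, so each column of $X$ obeys two independent constraints. This part has dimension at most

$$(m-2)+(m-2)(p-1)=m(p-1)+m-2p.$$

The $(-1)$-eigenspace of $\pi$ has dimension equal to the number of even cycles. So the part where $\pi\omega=-\omega$ has dimension at most

$$\lfloor m/2\rfloor-1+(m-1)(p-1)=m(p-1)+\lfloor m/2\rfloor-p.$$

Now $X$ ranges over a space of dimension $m(p-1)$. By semialgebraic dimension theory (Bochnak, Coste, and Roy, 1998, Sections 2.8 and 9.3), the fiber over almost every $X$ is empty if $m<2p$ and finite if $m=2p$. A subspace $L_\pi$ of dimension at least two that is not fixed pointwise would give an infinite fiber. ■

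**Lemma 3.3** *Let $m<2p$. For almost every $Z$ and every $\pi$, there are $b^\pi,\tilde b^\pi\in\mathbb R^p$ with*

$$\pi Zb^\pi-Z\tilde b^\pi\in\mathbb R\mathbf 1,\qquad b_1^\pi=1,\qquad\tilde b_1^\pi>0.$$

PROOF. Apply Lemma 3.2 to the last $p-1$ columns of $Z$. Let $K$ be the space of pairs $(b,\tilde b)$ with $\pi Zb-Z\tilde b\in\mathbb R\mathbf 1$. If the claim fails, the image of $K$ under $(b,\tilde b)\mapsto(b_1,\tilde b_1)$ misses the open positive quadrant. Then $sb_1+t\tilde b_1$ vanishes on $K$ for some $s,t\ge0$, not both zero.

This functional must have the form $\omega'(\pi Zb-Z\tilde b)$ with $\omega\perp\mathbf 1$. Thus $Z'\pi'\omega=se_1$ and $Z'\omega=-te_1$, where $e_1$ is the first coordinate vector of $\mathbb R^p$. Hence $\omega\in L_{\pi'}$. Lemma 3.2 gives $\pi'\omega=\omega$, so $s=-t$, a contradiction. ■

The *spectrum* $\mathrm{sp}(\varphi)$ of a bounded function is the support of its distributional Fourier transform, normalized so that $e^{i\omega'y}$ has spectrum $\{\omega\}$. The standard facts we use are listed in the Appendix. For fixed $Z$, put

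$$\zeta_a(y)=\int e^{ia'\theta}\,\Lambda_{Z,y}(d\theta).$$

**Lemma 3.4** *Let $h$ be scale equivariant, and suppose that $\mathrm{sp}(\zeta_a)$ lies in a finite set $\Omega$. Then there are constants $c_\omega$ such that, for almost every $y$, the image of $\Lambda_{Z,y}$ under $\theta\mapsto a'\theta$ is $\sum_{\omega\in\Omega}c_\omega\delta_{\omega'y}$.*

PROOF. We have $\zeta_a(y)=\sum c_\omega e^{i\omega'y}$ almost everywhere. For almost every $y$, this identity holds at $ty$ for almost every $t>0$. It then reads

$$\int e^{ita'\theta}\Lambda_{Z,y}(d\theta)=\sum c_\omega e^{it\omega'y}.$$

Both sides are finite exponential sums in $t$, so they agree term by term. ■

PROOF OF THEOREM 1.1. (i) We have $A_\tau\mathbf 1=0$ and $A_\tau(I-\tau)Z=2I$. Since $B_{\tau^{-1}}=-\tau^{-1}B_\tau$, we also have $A_{\tau^{-1}}=-A_\tau\tau$. It follows that $A_{\tau^{-1}}Z-I=-(A_\tau Z-I)$, and therefore

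$$h_{\tau^{-1}}(Z,Z\beta+\varepsilon)-\beta=-\{h_\tau(Z,Z\beta+\tau\varepsilon)-\beta\}.\tag{8}$$

Given $Z$, the right side has the law of $\beta-h_\tau(Z,Y)$.

Next, $h_\tau(\sigma Z,\sigma y)=h_{\sigma^{-1}\tau\sigma}(Z,y)$, and every permutation is conjugate to its inverse. Since the observations are i.i.d., the left side of (8) has the law of $h_\tau(Z,Y)-\beta$. This proves (i).

(ii) For a fixed design $W$, define the random vector

$$\Theta(\beta,x)=h\big(\sigma W,\ \sigma(W\beta+x+\xi)\big)-\beta,$$

where $\sigma$ is a uniform permutation and $\xi\sim N(0,I_m)$ is independent of it. Suppose that (7) holds for $\alpha=0$, all regular $\beta$, and all $G,F$ with densities. Apply Lemma 3.1, substitute $e=x+\xi$, and use Fubini's theorem. For almost every $W$ we obtain

$$\sum_\pi E\psi(\Theta(\beta,\pi x))=0\quad\text{for almost every }\beta\text{ and all }x.\tag{9}$$

If $m\le p$, there are $b\ne0$ and $c$ with $Wb=c\mathbf 1$. Choose $\beta_0$ such that (9) holds at $\beta_0+tb$ for almost every $t$. Taking $x=-tc\mathbf 1$ gives $E\psi(\Theta(\beta_0,0)-tb)=0$ for these $t$. But by (6), the inner product of this vector with $b$ has upper limit at most $-\kappa\|b\|$ as $t\to\infty$. This is a contradiction. ■

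PROOF OF THEOREM 1.2. We first show that (9) cannot hold for almost every $W$. The idea is that, at an elongated design, the term $\pi=I$ increases sharply across a hyperplane, while no other term can decrease appreciably across it.

*Step 1: averaging over the parameter.* As in the Hunt-Stein argument (Lehmann and Romano, 2005, Section 8.5), let $(\alpha,\beta)$ be uniform on $[-R,R]^{p+1}$, independently of $(\sigma,\xi)$, where $R$ is a positive integer. Put

$$\Theta_R(x)=\Theta(\beta,x+\alpha\mathbf 1),\qquad\Gamma_R(x)=E\psi(\Theta_R(x)).$$

Then (9) gives $\sum_\pi\Gamma_R(\pi x)=0$ for all $x$. Translating the cube gives

$$\Gamma_R(x+c\mathbf 1+Wb)=E\psi(\Theta_R(x)+b)+o(1),\qquad R\to\infty,\tag{10}$$

uniformly in $x$ and in bounded $(c,b)$. Stability and Fatou's lemma show that, for almost every $W$,

$$\inf_t\ \liminf_{R\to\infty}P(\|\Theta_R(0)\|>t)=0.\tag{11}$$

*Step 2: choice of the design.* Let $T_\delta=\mathrm{diag}(1,\delta,\dots,\delta)$. Fix $Z$ satisfying Lemma 3.3 and such that (9) and (11) hold at $W=ZT_\delta^{-1}$ for all $\delta=1,\frac12,\frac13,\dots$. Choose $\eta>0$ with $4\eta\sum_\pi\|b^\pi\|_1\le\kappa/8$, and put

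$$Q_\pm=\{\pm\eta\}\times[0,1]^{p-1}.$$

The vectors $u_\pi=S(T_\delta\tilde b^\pi)$ tend to $e_1$ as $\delta\to0$. Fix $\delta$ so small that

$$2\sum_\pi\|u_\pi-e_1\|\le\kappa/8,\qquad\|S(T_\delta b)\mp e_1\|\le\kappa/4\quad\text{for }b\in Q_\pm.$$

This fixes $W$, and $Zb=WT_\delta b$. By (11), choose $t$ and a sequence $R\to\infty$ along which $P(\|\Theta_R(0)\|>t)\le\kappa/8$. Finally, by (6), choose $\lambda$ so large that

$$\pm\psi_1(\theta+\lambda T_\delta b)\ge\kappa/2\quad\text{for }\|\theta\|\le t,\ b\in Q_\pm.\tag{12}$$

*Step 3: comparison across the hyperplane.* Let $f_\pi(b)$ be the first coordinate of $\Gamma_R(\lambda\pi Zb)$. Using $(p-1)$-dimensional Lebesgue measure, put

$$K_\pi=\int_{Q_+}f_\pi-\int_{Q_-}f_\pi.$$

Then $\sum_\pi K_\pi=0$. By (10) and (12),

$$K_I\ge2\Big\{\frac\kappa2\Big(1-\frac\kappa8\Big)-\frac\kappa8\Big\}-o(1)\ge\frac\kappa2-o(1).$$

For any $\pi$, replacing $b$ by $b+2\eta b^\pi$ adds to $\lambda\pi Zb$ a multiple of $\mathbf 1$ and a positive multiple of $Wu_\pi$. By (10) and the monotonicity in (6), the component of $\Gamma_R$ along $u_\pi$ decreases by at most $o(1)$. Therefore

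$$f_\pi(b+2\eta b^\pi)-f_\pi(b)\ge-2\|u_\pi-e_1\|-o(1).$$

The cubes $Q_-+2\eta b^\pi$ and $Q_+$ lie in the same hyperplane, and their symmetric difference has measure at most $4\eta\|b^\pi\|_1$. Since $|f_\pi|\le1$,

$$K_\pi\ge-4\eta\|b^\pi\|_1-2\|u_\pi-e_1\|-o(1).$$

Using this for $\pi\ne I$ and summing, we get $0\ge\kappa/4-o(1)$, a contradiction.

*Step 4: genericity.* There are thus a regular $\beta$ and a pair $(G_1,F_1)$ at which the left side $\Delta(G,F)$ of (7) is nonzero. A change of $\alpha$ is absorbed by translating $F_1$. The map $\Delta$ is continuous in total variation. On the segment from any pair to $(G_1,F_1)$, it is a nonzero polynomial in the mixing weight. Hence $\{\Delta\ne0\}$ is open and dense. For regression equivariant $h$, every $\beta$ is regular and $\Delta$ does not depend on $\beta$. ■

PROOF OF THEOREM 1.3. The law of $h(Z,Y)$ is $E\Lambda_{Z,Y}$. In both parts, (5) implies central symmetry, by (8) applied conditionally on $Z$. Central symmetry in turn implies consistency for the loss $\|x\|$. It remains to derive (5).

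(i) *Step 1: halfspaces are balanced.* Let $h$ be $\rho$-consistent, and write $h=h(Z,\varepsilon)$. Applying (7) to the design $ZM^{-1}$ gives $E\psi(Mh)=0$ for every nonsingular $M$. Take $M=I+te_1a'$ with $a\ne0$, and let $t\to\infty$.

By convexity and the Lipschitz property, $\psi_1(x\pm se_1)\to\pm k_\pm$ as $s\to\infty$, where $k_\pm=\lim\rho(\pm se_1)/s>0$. Hence $k_+P(a'h>0)=k_-P(a'h<0)$. Subtracting the same identity for $-a$ gives $E\,\mathrm{sign}(a'h)=0$. Put

$$\varphi_a(y)=\int\mathrm{sign}(a'\theta)\,\Lambda_{Z,y}(d\theta).$$

By Lemma 3.1, for almost every $(Z,a)$,

$$\sum_\pi\varphi_a(\pi y)=0\quad\text{for almost every }y.\tag{13}$$

*Step 2: the spectrum is finite.* Let $L=\{\omega\perp\mathbf 1:Z'\omega\in\mathbb Ra\}$. This is the space of Lemma 3.2 when the columns of $X$ are the images under $Z$ of a basis of $a^\perp$. So that lemma applies for almost every $(Z,a)$. Fix a $Z$ for which both it and (13) hold for almost every $a$.

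By regression equivariance, $\varphi_a$ is invariant under translations in $L^\perp$. Apply Theorem A.1 with $r=1$, $X=0$ and $a_1=0$. It shows that $\mathrm{sp}(\varphi_a)$ lies in the union $\Xi_a$ of those $L_\pi$ that are not fixed pointwise by $\pi$. This is a finite union of lines.

Choose $b_0$ with $a'b_0=1$. For smooth compactly supported $f$,

$$\int f(a'\theta)\,\Lambda_{Z,y}(d\theta)=\frac12\int f'(s)\,\varphi_a(y-sZb_0)\,ds.$$

As a function of $y$, this has spectrum in $\Xi_a$. Letting $f(s)\to e^{is}$ boundedly and pointwise gives $\mathrm{sp}(\zeta_a)\subset\Xi_a$. Also $\zeta_a(y+Zb)=e^{ia'b}\zeta_a(y)$, so $Z'\omega=a$ on $\mathrm{sp}(\zeta_a)$. Thus Lemma 3.4 applies with the finite set

$$\Omega_a=\{\omega\in\Xi_a:Z'\omega=a\}.$$

*Step 3: the atoms are linear in $y$.* Each $\omega\in\Omega_a$ spans a line $L_\pi$ with $\pi\omega\ne\omega$. Together with a scalar $\lambda$, it is then the unique solution of

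$$\mathbf 1'\omega=0,\qquad Z'\omega=a,\qquad Z'\pi\omega=\lambda a.\tag{14}$$

This is a linear system of $2p+1$ equations in $2p+1$ unknowns. By Cramer's rule, $\omega=\omega_\pi(a)$ for a rational function $\omega_\pi$. Let $\Pi$ be the set of $\pi$ for which the determinant of (14) is not identically zero in $a$ and $\pi\omega_\pi\not\equiv\omega_\pi$.

For $\pi\in\Pi$, the vectors $y$ for which $a\mapsto\omega_\pi(a)'y$ is linear form a subspace $U_\pi$. Discard the null set of $y$ lying in some proper $U_\pi$. By Lemma 3.4 and Fubini's theorem, for almost every remaining $y$, each atom $\theta$ of $\Lambda_{Z,y}$ satisfies

$$a'\theta\in\{\omega_\pi(a)'y:\pi\in\Pi\}\quad\text{for almost every }a.$$

For some $\pi$, equality holds on a set of $a$ of positive measure, and hence identically. Then $y\in U_\pi$, which forces $U_\pi=\mathbb R^m$. Consequently $\omega_\pi(a)=A'a$ for a matrix $A$, and $\theta=Ay$.

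*Step 4: identification of $A$.* By (14), $Z'\pi A'$ maps almost every vector to a multiple of itself, so it is a scalar matrix. With $\tau=\pi'$, we have

$$A\mathbf 1=0,\qquad AZ=I,\qquad A(\tau-\lambda I)Z=0,\qquad A\tau\ne A.$$

The null space of $A$ has dimension $p$. It contains $\mathbf 1$ and the $p$ columns of $(\tau-\lambda I)Z$. Hence $(\tau-\lambda I)Zb\in\mathbb R\mathbf 1$ for some $b\ne0$. The centered version $v$ of $Zb$ is nonzero, since $Av=b$, and it satisfies $\tau v=\lambda v$. Thus $\lambda=\pm1$.

After excluding finitely many proper algebraic sets of designs, we may assume two facts for all $\tau$ and $\lambda=\pm1$:

- The centered column space of $Z$ meets $\ker(\tau-\lambda I)\cap\mathbf 1^\perp$ nontrivially only if the latter has dimension at least $p$. (Both lie in $\mathbf 1^\perp$, of dimension $2p-1$.)
- If $\tau-\lambda I$ has rank at most $p$, then $(\tau-\lambda I)Z$ has the same range as $\tau-\lambda I$.

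Together they give $A\tau=\lambda A$, so $\lambda=-1$. The permutation $\tau$ then has at least $p$ even cycles, so it is a pairing. Finally, $A\tau=-A$ says that $Ay$ depends only on the $p$ paired differences, and $AZ=I$ then forces $A=A_\tau$.

*Step 5: the weights.* The matrices $A_\tau$ are distinct, since they have distinct null spaces. Fix an $a$ to which Step 2 applies and for which the vectors $A_\tau'a$ are distinct. By Lemma 3.4, for almost every $y$ the mass of $\Lambda_{Z,y}$ at $A_\tau y$ is $c_{A_\tau'a}$, read as zero if $A_\tau'a\notin\Omega_a$. This does not depend on $y$, which proves (5).

(ii) Central symmetry gives $E\sin(a'(h-\beta))=0$. By Lemma 3.1, for almost every $(Z,a)$,

$$\sum_\pi\Big\{e^{-ia'\beta}\zeta_a(Z\beta+\pi e)-e^{ia'\beta}\,\overline{\zeta_a(Z\beta+\pi e)}\Big\}=0\quad\text{for almost every }(\beta,e).\tag{15}$$

By intercept invariance, $\zeta_a$ and $\bar\zeta_a$ have spectra in $L=\mathbf 1^\perp$. For almost every $Z$, the map $Z'$ is a bijection from $L$ onto $\mathbb R^p$. Theorem A.1, with $X=Z$, $a_1=a$ and $a_2=-a$, therefore confines $\mathrm{sp}(\zeta_a)$ to the vectors $\omega\in L$ satisfying $Z'(I-\pi)\omega=2a$ for some $\pi$.

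If $\pi$ is not a single cycle, then $I-\pi$ has rank less than $p$, and for almost every $a$ there is no solution. If $\pi$ is a single cycle, the unique solution is $A_\tau'a$, where $\tau=\pi'$. The matrices $A_\tau$ are distinct, because $Z'$ and $I-\pi$ are invertible on $L$.

By Lemma 3.4 and Fubini's theorem, for almost every $y$, each atom $\theta$ satisfies $a'\theta=a'A_\tau y$ for some cycle $\tau$ and a set of $a$ of positive measure. Thus $\theta=A_\tau y$, and the argument of Step 5 gives (5).

Insert (5) into (15). The left side is now continuous, so we may set $e=0$. With $v_\tau=Z'A_\tau'a-a$, we obtain $\sum_\tau w_\tau\sin(v_\tau'\beta)=0$ for all $\beta$. For almost every $a$ the $v_\tau$ are distinct, and $v_{\tau^{-1}}=-v_\tau$. Hence $w_\tau=w_{\tau^{-1}}$. ■

## Appendix A: Spectra of functions with vanishing symmetrization

We use the following standard facts about bounded functions $\varphi$ on $\mathbb R^m$.

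(a) If $\varphi$ is invariant under translations in $L^\perp$, then $\mathrm{sp}(\varphi)\subset L$. Multiplication by $e^{i\omega'y}$ translates the spectrum by $\omega$.

(b) Having spectrum in a given closed set is preserved by integrable superpositions of translates and by bounded pointwise limits.

(c) If $\mathrm{sp}(\varphi)$ is finite, then $\varphi$ is almost everywhere an exponential sum. If $\mathrm{sp}(\varphi)$ is a compact subset of a subspace $V$, then $\varphi$ is constant along $V^\perp$. Both follow from the structure of distributions supported at a point or on a subspace (Hörmander, 1990, Theorems 2.3.4 and 2.3.5), since a bounded polynomial is constant.

(d) If $\varphi$ is continuous with compact spectrum $K$, then $\gamma\mapsto\varphi(y+X\gamma)$ has spectrum in $X'K$.

The next result says that a frequency can occur only if a different rearrangement of it is available to cancel it.

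**Theorem A.1** *Let $\varphi_1,\dots,\varphi_r$ be bounded Borel functions on $\mathbb R^m$ with spectra in a subspace $L$. Let $X$ be an $m\times q$ matrix, and let $a_1,\dots,a_r\in\mathbb R^q$ be distinct. Suppose that*

$$\sum_{j=1}^r\sum_\pi e^{-ia_j'\gamma}\varphi_j(X\gamma+\pi y)=0\quad\text{for almost every }(\gamma,y).\tag{A.1}$$

*Let $\Xi$ be a closed set containing every $\omega\in L$ for which some $j$ and $\pi$ satisfy*

$$\pi\omega\ne\omega,\qquad\pi\omega\in L,\qquad X'\pi\omega-a_j=X'\omega-a_1.$$

*Then $\mathrm{sp}(\varphi_1)\subset\Xi$.*

PROOF. Suppose not. Among the points of $\mathrm{sp}(\varphi_1)\setminus\Xi$, choose $\omega$ whose stabilizer $\mathcal G=\{\pi:\pi\omega=\omega\}$ has the fewest elements. Let $V$ be the subspace fixed by $\mathcal G$. Call $(j,\pi)$ *principal* if $j=1$ and $\pi\in\mathcal G$. For every other pair, either $\pi\omega\notin L$ or $X'\pi\omega-a_j\ne X'\omega-a_1$.

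Choose a closed ball $B$ centered at $\omega$ so small that:

- $B$ misses $\Xi$, and no $\pi\notin\mathcal G$ fixes a point of $B$;
- for each nonprincipal pair, either $\pi B$ misses $L$, or $X'\pi B-a_j$ misses $X'B-a_1$.

By the minimality of $\mathcal G$, we have $\mathrm{sp}(\varphi_1)\cap B\subset V$.

Let $k$ be a Schwartz function whose Fourier transform is supported in $B$, is radial about $\omega$, and is nonzero at $\omega$. Then $k$ is $\mathcal G$-invariant. The function $\varphi_0=k*\varphi_1$ is not identically zero, and by (c) it is constant along $V^\perp$.

Convolve (A.1) with $k$ in the variable $y$. Writing $k_\pi=k\circ\pi^{-1}$, we obtain

$$\sum_{j,\pi}e^{-ia_j'\gamma}(k_\pi*\varphi_j)(X\gamma+\pi y)=0,$$

which holds everywhere by continuity. For $\pi\in\mathcal G$ we have $\pi y-y\in V^\perp$, so the principal terms sum to

$$|\mathcal G|\,e^{-ia_1'\gamma}\varphi_0(X\gamma+y).$$

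Fix $y$. By (d), this function of $\gamma$ has spectrum in $X'B-a_1$. On the other hand, $k_\pi*\varphi_j$ has spectrum in $\pi B\cap L$. So each nonprincipal term either vanishes or has spectrum, in $\gamma$, disjoint from $X'B-a_1$. The principal sum must therefore vanish. Since $y$ was arbitrary, $\varphi_0=0$, a contradiction. ■
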